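# Clustering Axis-Parallel Flats with Two Centers: Polylogarithmic Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A record with $\Delta$ missing entries is an axis-parallel flat of dimension $\Delta$. The 2-center problem asks for two balls of the smallest common radius that together meet $n$ such flats. Lee and Schulman placed its approximability between $2/\sqrt3$ and $O(\Delta^{1/4})$. We prove lower bounds that grow with $\Delta$, and we bound how much further they can be raised.

1) For some constant $c>0$, approximation within $\log^c\Delta$ is NP-hard. Unless NP has quasi-polynomial time algorithms, every quasi-polynomial time algorithm has ratio $\Omega(\sqrt{\log\Delta/\log\log\Delta})$.

2) If each record has at most $s$ known entries, for fixed $s\ge6$, every ratio below $\frac12\sqrt{s-1}$ is NP-hard. The coloring method of Lee and Schulman attains $\sqrt s$.

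3) Ratio $O(\log^{3/2}\Delta\,\log\log\Delta)$ is attainable in quasi-polynomial time. Ratio $O(\Delta^\varepsilon)$ is attainable in polynomial time for every fixed $\varepsilon>0$.

Under the assumption in 1), the best ratio in quasi-polynomial time is therefore $\log^{\Theta(1)}\Delta$. The lower bounds use a short substitute for the long code, indexed by unions of intervals.

## 1 Introduction

Most clustering algorithms expect each object to be a point of $\mathbb R^d$, but real tables have blank cells. Gao, Langberg and Schulman [10] proposed to represent an incomplete record by the set of all its completions, which is an axis-parallel flat. A center serves the record well if it is close to some completion. The $k$-center problem then asks for $k$ points minimizing the largest distance from a flat to its nearest center.

When records can have many blanks, the difficulty of this problem depends sharply on $k$. With one center it is a convex program. With three, deciding whether the optimum is zero is as hard as graph coloring, so no finite ratio is attainable in polynomial time unless P = NP [13].

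Two centers lie between these cases. The flats can be split into two groups of pairwise close flats by 2-coloring a graph. A Helly-type theorem of Lee and Schulman [13] then finds a center for each group at a loss of $O(\Delta^{1/4})$. Their Helly-type theorem is tight, yet their hardness bound is only $2/\sqrt3$. This leaves open whether the loss must grow with $\Delta$ for every efficient algorithm, and if so, how fast. We show that it must grow at least like a power of $\log\Delta$, and that in quasi-polynomial time a power of $\log\Delta$ suffices.

### 1.1 Related Work

Gao, Langberg and Schulman [10] studied the case of one center. Lee and Schulman [13] proved the two bounds above, and gave an approximation scheme whose running time is exponential in $k$ and $\Delta$. Later work includes approximation schemes for $k$-means with the same parameters [7, 9] and coresets [5]. There are also exact algorithms for binary data whose known entries form a structured pattern [19]. We know of no published improvement on either bound of [13] for two centers and unbounded $\Delta$.

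The nearest graph problem is MIN MAX $s$-$t$ CUT, which minimizes the largest weight of cut edges at a vertex. Charikar, Gupta and Schwartz [6] gave an $O(\sqrt n)$-approximation for it. Kalhan, Makarychev and Zhou [12] proved hardness within $2-\varepsilon$.

Our reduction follows the approach to promise constraint satisfaction of Austrin, Guruswami and Håstad [2] and Brakensiek and Guruswami [4], which decodes a small set of labels from each Boolean function. Guruswami and Sandeep [11] used low sensitivity for this purpose. Our decoding adapts Nisan's argument bounding certificate size by block sensitivity [16]. The idea of shortening the long code to improve quantitative bounds is due to Barak et al. [3], whose code is different from ours.

Our algorithm uses conditioning in the style of Lovász and Schrijver [14], Seymour's form of region growing [18], and weight doubling as in Clarkson's algorithm [8]. It ends with the 2-coloring step of [13].

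### 1.2 Our Results

All results concern two centers and axis-parallel flats. Table 1 compares them with [13]. We write QP for deterministic time $2^{\log^{O(1)}I}$ on inputs of length $I$.

**1) Lower bounds that grow with $\Delta$:** In Section 3 we prove NP-hardness within $\log^c\Delta$, and hardness within $\Omega(\sqrt{\log\Delta/\log\log\Delta})$ unless NP $\subseteq$ QP. Both come from one reduction with gap $\sqrt t/2$. A long code on $m$ labels would need $2^m$ coordinates. Unions of $t$ intervals need only $m^{O(t)}$, and this saving yields the exponent $1/2$.

**2) A tight bound for sparse records:** The flats in the reduction have at most $t+1$ fixed coordinates. It follows that for records with a fixed number $s\geq 6$ of known entries, the coloring method of [13] is optimal up to a factor that tends to 2 as $s$ grows, unless P = NP.

**3) A limit on further lower bounds:** In Section 4 we give an algorithm that trades time for accuracy. It shows that the exponent $1/2$ in our quasi-polynomial lower bound cannot be raised above $3/2$. It also rules out NP-hardness within any fixed power of $\Delta$, unless P = NP. Its ratio does not depend on $n$ or $d$.

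| Setting | Lower bound | Upper bound |
|---|---|---|
| Polynomial time, from [13] | $2/\sqrt3$ | $O(\Delta^{1/4})$ |
| Polynomial time | $\log^c\Delta$ | $O(\Delta^\varepsilon)$ for fixed $\varepsilon>0$ |
| Quasi-polynomial time | $\Omega(\sqrt{\log\Delta/\log\log\Delta})$ | $O(\log^{3/2}\Delta\,\log\log\Delta)$ |
| Polynomial time, $s$ known entries | $\frac12\sqrt{s-1}$ | $\sqrt s$, implicit in [13] |

Table 1: Approximation ratios for two centers. The lower bound in the third row assumes NP $\not\subseteq$ QP, and the others assume P $\ne$ NP.

## 2 Preliminaries

The input is a set of axis-parallel flats $l_1,\dots,l_n$ in $\mathbb R^d$. Flat $l_i$ has a rational value $l_{ij}$ in each coordinate $j$ of a set $D_i\subseteq[d]$, and it is free in the others. Its squared distance from a point $c$ is $\sum_{j\in D_i}(c_j-l_{ij})^2$. Its *codimension* is $|D_i|$. We let $\Delta$ be the largest dimension $d-|D_i|$, and asymptotic bounds refer to large $\Delta$.

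A 2-clustering splits the flats into two clusters and gives each cluster a center. Its radius is the largest distance from a flat to the center of its cluster. The optimal radius is $R^*$.

A LABEL COVER instance is a bipartite graph $(U,W,E)$ without isolated vertices, together with a map $\pi_e:[m]\to[m]$ for each edge. A labeling $\sigma:U\cup W\to[m]$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. Our lower bounds use the following known theorem.

**Theorem 2.1.** *Let $t\ge2$ be an integer, possibly depending on $M$. A 3-SAT formula of size $M$ can be mapped to a LABEL COVER instance whose value is 1 if the formula is satisfiable and is below $t^{-3}$ otherwise. Either of the following can be arranged.*

*(a) [1, 17] $m=t^{O(1)}$, and the time and size are $M^{O(\log t)}$.*

*(b) [15] $\log m=t^{O(1)}$, and the time and size are polynomial in $M$, $t$ and $m$.*

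## 3 Hardness of 2-Clustering

The reduction passes through a Boolean problem. A *$t$-star system* has a set $X$ of variables and three kinds of constraints:

- equalities $x=y$;
- inequalities $x\ne y$;
- stars $(x;y_1,\dots,y_t)$, with *root* $x$ and *leaves* $y_1,\dots,y_t$.

The variables within a constraint are distinct. An assignment $F:X\to\{\pm1\}$ is *admissible* if it obeys all equalities and inequalities. A leaf *dissents* if its value differs from that of the root, and a star is *broken* if all its leaves dissent.

The system is *good* if some admissible assignment has at most one dissenting leaf in each star. It is *bad* if every admissible assignment breaks a star.

We encode a label by recording whether it belongs to each of certain sets. If the leaf sets of a star differ from the root set in disjoint places, a true label makes at most one leaf dissent. Conversely, if no star is broken, we can repeatedly remove an interval from a set without changing its value. This process ends at a set of fewer than $t$ labels, and it only visits unions of at most $t$ intervals.

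**Lemma 3.1.** *Given $t\ge2$ and a LABEL COVER instance, one can construct in time $|E|^{O(1)}(m+1)^{O(t^2)}$ a $t$-star system with at most $2|E|(m+1)^{2t}$ variables. The system is good if the value is 1, and bad if the value is below $t^{-3}$.*

Appendix A has the proof. To turn a star into a flat, we give its root a large entry and its leaves small ones. The large entry decides the cluster of the flat. A center could misreport a small entry cheaply, so we replicate the small coordinates until some replica must be reported correctly.

**Lemma 3.2.** *Given a $t$-star system, one can construct axis-parallel flats of codimension at most $t+1$ in dimension $d=(t^2+1)|X|$ such that $R^*\le2$ if the system is good and $R^*\ge\sqrt t$ if it is bad. The time is $t^{O(t)}$ times a polynomial in the size of the system.*

Appendix B has the proof. Letting $t$ grow gives the main theorem.

**Theorem 3.3.** *There is a constant $c>0$ such that the following hold for 2-clustering of axis-parallel flats.*

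*(a) Unless P = NP, no polynomial time algorithm has ratio $\log^c\Delta$.*

*(b) Unless NP $\subseteq$ QP, no quasi-polynomial time algorithm has ratio $c\sqrt{\log\Delta/\log\log\Delta}$.*

*Both statements remain true when every fixed entry is $\pm1$.*

Keeping $t$ fixed determines the approximability for sparse records up to an absolute constant.

**Theorem 3.4.** *Fix $s\ge6$, and consider axis-parallel flats of codimension at most $s$. Approximating the optimal 2-clustering within any factor below $\frac12\sqrt{s-1}$ is NP-hard. Ratio $\sqrt s$ is attainable in polynomial time.*

Both theorems are proved in Appendix C.

## 4 Algorithms for 2-Clustering

Pairwise intersecting axis-parallel boxes have a common point. We therefore widen the flats into boxes until the graph of disjoint pairs is bipartite, while keeping every box thin. Throughout, $R\ge R^*$ is a guess of the optimal radius.

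**Boxes and conflicts.** We maintain widths $w_{ij}\ge0$ for $j\in D_i$, initially zero. The box of $l_i$ is
$$\{x:\ |x_j-l_{ij}|\le w_{ij}\text{ for all }j\in D_i\}.$$
The multigraph $G$ has two vertices $i^+,i^-$ for each flat. Whenever $l_{ij}+w_{ij}<l_{i'j}-w_{i'j}$, it has an edge $i^+i'^-$ of *type* $(j,+)$ and an edge $i^-i'^+$ of type $(j,-)$. There are at most $2d$ types, and increasing widths only deletes edges.

An odd cycle of disjoint pairs of boxes would give a path from some $i^+$ to $i^-$. If there is no such path, the boxes split into two pairwise intersecting families. Their common points give a 2-clustering of radius at most $\max_i\|w_i\|_2$.

**The relaxation.** Let $\mathcal K_0$ consist of the pairs $(\rho,q)$ with the following properties. The function $\rho$ is a pseudometric on the vertices, with values in $[0,1]$ and $\rho(i^+,i^-)=1$. The numbers $q_{ij}$ are nonnegative, and
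$$\sum_{j\in D_i}q_{ij}\le R^2,\qquad (l_{ij}-l_{i'j})^2\,\rho(i^+,i'^-)\le2(q_{ij}+q_{i'j})\tag{1}$$
for all $i,i'$ and $j\in D_i\cap D_{i'}$.

A pair $(\rho,q)\in\mathcal K_0$ belongs to $\mathcal K_{g+1}$ if, for all $a,b$ with $\rho(a,b)>0$, some $(\rho',q')\in\mathcal K_g$ satisfies
$$\rho'(a,b)=1,\qquad \rho(a,b)\,\rho'\le\rho.\tag{2}$$
We call $(\rho',q')$ the *conditioning* on $a,b$. Appendix F shows that these relaxations are feasible and can be solved by linear programming.

**Payments.** Fix integers $h\ge1$ and $N\ge\max(4,2d)$, and put
$$K=\lceil\max(N^{1/h},12\ln N)\rceil,\quad \mu=\lceil2K\ln\log_2N\rceil,\quad r=\frac1{40\mu},\quad L=\lfloor\log_2N\rfloor+2.$$
Note that $1/r\ge L$. A vertex $i^\pm$ *pays* for $(\rho,q)$ by adding $2q_{ij}/r^2$ to $w_{ij}^2$ for every $j\in D_i$. One payment raises $\|w_i\|_2^2$ by at most $2R^2/r^2$.

If an edge survives after both its flats have paid for $(\rho,q)$, then
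$$(l_{ij}-l_{i'j})^2>w_{ij}^2+w_{i'j}^2\ge2(q_{ij}+q_{i'j})/r^2.$$
By (1), its $\rho$-length is then below $r^2$.

Short edges can still form long paths. To break such a path, we condition on its ends, choose a thin shell around one end, and recursively break all long paths inside the shell. The main task is to ensure that no vertex pays often. We charge payments to edge types, since their number does not depend on $n$.

**Counters and heights.** Each type $\tau$ has a counter $\kappa(\tau)$, initially zero, and a *weight* $2^{\kappa(\tau)}$. We write $\kappa(e)$ for the counter of the type of $e$. Let $p(v)$ count the payments made by $v$ within Algorithm 1. We maintain the invariant
$$p(v)\le L,\qquad p(v)\le\kappa(e)\ \text{ for every edge $e$ at $v$.}\tag{3}$$

To preserve (3) at the rim of a shell, we describe the shell by a function that tapers to zero. A *height function* $H$ maps vertices to $\{0,\dots,L\}$. An edge $e=uv$ is *$H$-active* if $\kappa(e)<\min(H(u),H(v))$. The active edges form a graph $G_H$ on all the vertices. The *volume* of $G_H$, or of one of its components, is the total weight of the types that occur in it.

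We call $H$ *valid* if, for every edge $e=uv$ and both orders of its ends,
$$H(u)\ge H(v)-1\quad\text{or}\quad\kappa(e)\ge H(v)-1.$$
Deleting edges and raising counters preserve validity, and neither makes an inactive edge active. For valid $H$, every inactive edge $e$ at $v$ satisfies
$$\kappa(e)\ge H(v)-1.\tag{4}$$

The next lemma chooses the shell. Appendix D has the proof.

**Lemma 4.1.** *Let $C$ be a component of $G_H$ of volume $\nu\le N$. Let $\rho'$ be a pseudometric in which every edge of $C$ is shorter than $r$, and let $a,b\in C$ satisfy $\rho'(a,b)=1$. One can efficiently find $f\in\{\rho'(a,\cdot),\rho'(b,\cdot)\}$, a threshold $\theta\in[7r,1/4]$, and a division of the types of $C$ into low, middle and high types, with the following properties.*

*(a) Both ends of every active edge of low type have $f<\theta-3r$. Both ends of every active edge of high type have $f>\theta+3r$.*

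*(b) The total weights $A$ of the low types and $\delta$ of the middle types satisfy $1\le A\le\nu/2$ and $\delta\le(A/K)\ln(\nu/A)$.*

---

**Algorithm 1** Separate$(H,\rho)$

While some component $C$ of $G_H$ contains vertices $a,b$ with $\rho(a,b)\ge r$:

1. Let $(\rho',q')$ be the conditioning on $a,b$.
2. Choose $f$ and $\theta$ by Lemma 4.1. Let $Z=\{v\in C:|f(v)-\theta|\le3r\}$.
3. Add one to the counter of every type that has an $H$-active edge meeting $Z$.
4. All vertices of $Z$ that still have an $H$-active edge pay for $(\rho',q')$ simultaneously.
5. Let $T(v)=\lfloor\max(0,\,2r-|f(v)-\theta|)/r^2\rfloor$ on $C$, and $T(v)=0$ elsewhere. Call Separate$(H',\rho')$ with $H'=\min(H,T)$.

---

**Lemma 4.2.** *Suppose that $(\rho,q)\in\mathcal K_g$, that $H$ is valid, and that every $H$-active edge has $\rho$-length below $r^2$. Suppose also that $G_H$ has volume $\nu_0\le N$, with $\nu_0<K^g$. Then Separate$(H,\rho)$ has the following properties.*

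*(a) It ends after at most $(2n)^g$ calls in total, and every component of $G_H$ then has $\rho$-diameter below $r$.*

*(b) It changes only the counters of types that initially occur in $G_H$, and it raises the total weight by at most $\nu_0$.*

*(c) It preserves (3).*

Appendix E has the proof. By (3), each flat pays $O(\log N)$ times. Guessing one flat from each optimal cluster lets us take $N=O(\Delta)$, which gives the following result.

**Theorem 4.3.** *For every integer $h\ge1$, a 2-clustering of axis-parallel flats with ratio*
$$O\big((\Delta^{1/h}+\log\Delta)\sqrt{\log\Delta}\,\log\log\Delta\big)$$
*can be found deterministically in time $I^{O(h)}$, where $I$ is the input length.*

Appendix F has the proof. Taking $h=\lceil2/\varepsilon\rceil$ and $h=\lceil\log_2\Delta\rceil$ gives the two new upper bounds in Table 1.

## 5 Conclusions and Future Work

Unless NP $\subseteq$ QP, the best quasi-polynomial time ratio for two centers lies between $\log^{1/2-o(1)}\Delta$ and $\log^{3/2+o(1)}\Delta$. We have not determined the exponent. Our algorithm loses three logarithmic factors in the squared radius: one from the width of a shell, one from conditioning, and one from the number of payments. Matching the lower bound would require removing two of them.

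Our polylogarithmic upper bound needs quasi-polynomial time. Our lower bound under P $\ne$ NP has an unspecified exponent, which comes from the alphabet size in Theorem 2.1(b). For codimension $s$, the leading constant of $\sqrt s$ remains between $1/2$ and $1$.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] P. Austrin, V. Guruswami and J. Håstad. $(2+\varepsilon)$-SAT is NP-hard. *SIAM J. Comput.*, 2017.

[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.

[4] J. Brakensiek and V. Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. *SIAM J. Comput.*, 2021.

[5] V. Braverman, S. H.-C. Jiang, R. Krauthgamer and X. Wu. Coresets for clustering with missing values. *NeurIPS*, 2021.

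[6] M. Charikar, N. Gupta and R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.

[7] K. Cho and E. Oh. Linear-time approximation scheme for $k$-means clustering of axis-parallel affine subspaces. *ISAAC*, 2021.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[9] E. Eiben, F. V. Fomin, P. A. Golovach, W. Lochet, F. Panolan and K. Simonov. EPTAS for $k$-means clustering of affine subspaces. *SODA*, 2021.

[10] J. Gao, M. Langberg and L. J. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom.*, 2008.

[11] V. Guruswami and S. Sandeep. Rainbow coloring hardness via low sensitivity polymorphisms. *SIAM J. Discrete Math.*, 2020.

[12] S. Kalhan, K. Makarychev and T. Zhou. Improved algorithms for correlation clustering with local objectives. arXiv:1902.10829, 2019.

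[13] E. Lee and L. J. Schulman. Clustering affine subspaces: hardness and algorithms. *SODA*, 2013.

[14] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1991.

[15] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[16] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

[19] F. Soheil, K. Simonov and T. Friedrich. Binary $k$-center with missing entries: structure leads to tractability. arXiv:2503.01445, 2025.

# Appendix

## A Proof of Lemma 3.1

*Proof.* We attach linear orders of $[m]$ to the vertices. Each $w\in W$ receives the natural order. Each $u\in U$ receives one order for every edge $e$ at $u$, chosen so that $\pi_e$ is nondecreasing along it.

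A set is *simple* in an order if it is a union of at most $t$ intervals. Each order has at most $(m+1)^{2t}$ simple sets. A set of at most $t$ elements is simple in every order. If $|B|<t$, then $\pi_e^{-1}(B)$ is simple in the order attached to $e$.

There is a variable $(v,S)$ for each vertex $v$ and each set $S$ that is simple in one of the orders of $v$. The constraints are as follows.

1. $(w,\emptyset)\ne(w,[m])$ for each $w\in W$.
2. $(w,B)=(u,\pi_e^{-1}(B))$ for each edge $e=(u,w)$ and each $B$ with $|B|<t$, including $B=\emptyset$.
3. Take a vertex $v$, one of its orders, and disjoint nonempty intervals $I_1,\dots,I_t$ with union $S$. There is a star with root $(v,S)$ and leaves $(v,S\setminus I_1),\dots,(v,S\setminus I_t)$.
4. Take $u\in U$ and disjoint nonempty sets $B_1,\dots,B_t$, each of size below $t$. There is a star with root $(u,\emptyset)$ and leaves $(u,B_1),\dots,(u,B_t)$.

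There are at most $2|E|$ orders, which gives the bounds on size and time.

Suppose that a labeling $\sigma$ satisfies every edge. Set $F(v,S)=1$ if $\sigma(v)\in S$, and $F(v,S)=-1$ otherwise. This assignment is admissible. In each star, the symmetric differences between the root set and the leaf sets are pairwise disjoint. At most one of them contains the label, so the system is good.

Now suppose that the system is not bad, and let $F$ be an admissible assignment that breaks no star.

**Claim A.1.** *If $S$ is simple in an order of $v$, then some $B\subseteq S$ has $|B|<t$ and $F(v,B)=F(v,S)$.*

We use induction on $|S|$. If $|S|<t$, take $B=S$. Otherwise write $S$ as a disjoint union of exactly $t$ nonempty intervals, splitting intervals as necessary. The corresponding star of kind 3 is not broken, so some interval $I_k$ has $F(v,S\setminus I_k)=F(v,S)$. The set $S\setminus I_k$ is smaller and is simple in the same order. This proves the claim.

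Apply the claim to $(w,[m])$. By constraint 1, we obtain a set $B_w$ with $|B_w|<t$ and $F(w,B_w)\ne F(w,\emptyset)$. For an edge $e=(u,w)$, constraint 2 then gives
$$F(u,\pi_e^{-1}(B_w))\ne F(u,\emptyset).$$
A second application of the claim gives $B_e\subseteq\pi_e^{-1}(B_w)$ with $|B_e|<t$ and $F(u,B_e)\ne F(u,\emptyset)$. In particular, $B_e$ is nonempty.

For each $u$, choose a maximal pairwise disjoint subfamily of $\{B_e:e\ni u\}$, and let $C_u$ be its union. The subfamily has fewer than $t$ members, since otherwise a star of kind 4 would be broken. Hence $|C_u|<t^2$. By maximality, $C_u$ meets every $B_e$ with $e\ni u$. Therefore $\pi_e(C_u)$ meets $B_w$ for every edge $e=(u,w)$.

Label each $u$ uniformly from $C_u$ and each $w$ uniformly from $B_w$, independently. Every edge is satisfied with probability at least $1/(|C_u||B_w|)>t^{-3}$. So the value exceeds $t^{-3}$. ∎

## B Proof of Lemma 3.2

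*Proof.* Each variable $x$ has a *heavy* coordinate, also called $x$, and *light* coordinates $(x,z)$ for $z\in[t^2]$. The flats are as follows, with all unmentioned coordinates free.

- For each variable $x$, sign $\eta\in\{\pm1\}$ and $t$-element set $Q\subseteq[t^2]$, an *anchor* has value $\eta t$ at $x$ and value $\eta$ at $(x,z)$ for all $z\in Q$.
- An equality $x=y$ gives a flat with values $t,t$ at $x,y$. An inequality gives a flat with values $t,-t$.
- For each star $(x;y_1,\dots,y_t)$ and each $z\in[t^2]$, a *star flat* has value $t$ at $x$ and value $1$ at $(y_1,z),\dots,(y_t,z)$.

The claims about dimension, codimension and time are immediate.

Suppose that $F$ shows the system to be good. Put $c_x=tF(x)$ and $c_{(x,z)}=F(x)$, and use the centers $c$ and $-c$. Every flat of the first two kinds contains one of them. A star flat with root $x$ differs from $F(x)c$ in at most one fixed coordinate, where the difference is 2. Hence $R^*\le2$.

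Suppose that the system is bad and that some clustering has radius below $\sqrt t$. Two flats with opposite signs in a heavy coordinate are at distance at least $2\sqrt t$, so they lie in different clusters. The anchors supply both signs for every $x$. Thus all flats positive at $x$ lie in one cluster, and all flats negative at $x$ lie in the other. Set $F(x)=1$ if the positive ones lie in the first cluster, and $F(x)=-1$ otherwise.

The flats of the second kind show that $F$ is admissible. It therefore breaks some star $(x;y_1,\dots,y_t)$. One cluster then contains all the flats of this star and all the negative anchors of $y_1,\dots,y_t$. Let $c$ be its center.

For each $k\in[t]$, fewer than $t$ indices $z$ have $c_{(y_k,z)}\ge0$. Otherwise a negative anchor of $y_k$ would be at distance at least $\sqrt t$ from $c$. Since $t(t-1)<t^2$, some $z$ has $c_{(y_k,z)}<0$ for every $k$. The star flat with this index is at distance more than $\sqrt t$ from $c$, a contradiction. ∎

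To obtain entries $\pm1$, replace each heavy coordinate by $t$ coordinates, and each entry $\pm t$ by $t$ copies of $\pm1$. Opposite heavy entries still force distance at least $2\sqrt t$, so the same proof applies. The dimension at most doubles.

## C Proofs of Theorems 3.3 and 3.4

Together, Theorem 2.1 and Lemmas 3.1 and 3.2 map satisfiable formulas to instances with $R^*\le2$, and unsatisfiable formulas to instances with $R^*\ge\sqrt t$. Any algorithm with ratio below $\sqrt t/2$ distinguishes the two cases. The reduction from LABEL COVER takes time $|E|^{O(1)}(m+1)^{O(t^2)}$, and
$$\Delta\le d=O\big(t^2|E|(m+1)^{2t}\big).$$
All of this also holds for the version with entries $\pm1$.

*Proof of Theorem 3.3.* For (a), use Theorem 2.1(b) with $t=\lfloor\log^\beta M\rfloor$. If the constant $\beta>0$ is small enough, then $t^2\log(m+1)=O(\log M)$. The reduction then takes polynomial time, and $\log\Delta=O(\log M)$. For large $M$ we get $\sqrt t/2>\log^{\beta/3}\Delta$.

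For (b), use Theorem 2.1(a) with $t=\lceil\log_2M\rceil$. Then
$$\Delta\le M^{O(\log t)}\,t^{O(t)}=2^{O(t\log t)},$$
so $\log\Delta/\log\log\Delta=O(t)$. For small enough $c$, the ratio in (b) is therefore below $\sqrt t/2$. The reduction takes time $2^{O(t^2\log t)}$, which is quasi-polynomial in $M$. Composing it with a quasi-polynomial time algorithm would put 3-SAT in QP. ∎

*Proof of Theorem 3.4.* For the lower bound, use Theorem 2.1(a) with the constant $t=s-1$.

For the upper bound we follow [13]. Join two flats if their distance exceeds a threshold, and choose the least nonnegative threshold for which this graph is bipartite. An optimal clustering shows that this threshold is at most $2R^*$. Within each color class, the fixed values in any one coordinate therefore span an interval of length at most $2R^*$. Take the midpoints of these intervals as the coordinates of the center, with arbitrary values where no flat of the class is fixed. Each flat is then within $\sqrt s\,R^*$ of its center. ∎

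## D Proof of Lemma 4.1

*Proof.* Consider two active edges $xy$ and $x'y'$ of the same type $\tau$. Name their ends so that $x$ and $x'$ have the lower intervals in the coordinate of $\tau$. We may assume that the interval of $x$ ends no later than that of $x'$. Then $xy'$ is also an edge of type $\tau$. It is active, because both its ends have height above $\kappa(\tau)$.

It follows that all active edges of one type lie in a single component of $G_H$. Moreover, any two of their ends are joined by a path of at most three active edges. For the types of $C$, these ends are therefore within $\rho'$-distance $3r$ of each other.

Given $f$, define the *position* of a type to be the least value of $f$ at an end of one of its active edges. Since $1/4+3r+1/4<1$, no type has position at most $1/4$ for both choices of $f$. Choose $f$ so that the types of position at most $1/4$ have total weight at most $\nu/2$.

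For $0\le k\le\mu$, let $A_k$ be the weight of the types of position at most $10kr$, and let $\lambda_k=\ln(\nu/A_k)$. Both $a$ and $b$ have active edges, so $A_0\ge1$. Since $10\mu r=1/4$, we have $A_\mu\le\nu/2$. Thus $\ln2\le\lambda_k\le\ln N$ for all $k$.

Suppose that $A_{k+1}-A_k>A_k\lambda_k/K$ for every $k<\mu$. Since $\lambda_k/K\le1$,
$$\lambda_{k+1}<\lambda_k-\ln(1+\lambda_k/K)\le\Big(1-\frac1{2K}\Big)\lambda_k.$$
This gives $\lambda_\mu<e^{-\mu/(2K)}\ln N\le\ln2$, a contradiction.

So some $k<\mu$ has $A_{k+1}-A_k\le A_k\lambda_k/K$. Put $\theta=(10k+7)r$. Call a type low if its position is at most $\theta-7r$, high if its position exceeds $\theta+3r$, and middle otherwise. Then $A=A_k$ and $\delta=A_{k+1}-A_k$, which gives (b). The ends of an active edge of low type have $f\le\theta-4r$, and those of high type have $f>\theta+3r$. This gives (a). ∎

## E Proof of Lemma 4.2

*Proof.* We use induction on $g$. If $g=0$, then $\nu_0<1$, so there are no active edges and the loop does not run.

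Let $g\ge1$. We will show that every component of $G_H$ has volume at most $\nu_0$ between iterations, which is true at the start. Consider an iteration on a component $C$ of volume $\nu\le\nu_0$. By (2), every $H$-active edge has $\rho'$-length below $r^2/r=r$, so Lemma 4.1 applies.

Write $\lambda=\ln(\nu/A)$. We have $\ln2\le\lambda\le\ln N$ and $A\lambda\le\nu/e$. Since $\delta\le A\lambda/K$ and $K\ge12\ln N$,
$$\delta\le A/12,\qquad 2\delta<\nu/K.\tag{5}$$

**Step 4 preserves (3).** Let $v$ be a vertex that pays, and let $p(v)$ be its count before the payment. It has an edge $e$ that is still active after Step 3. That step raised $\kappa(e)$, so
$$p(v)+1\le\kappa(e)\le H(v)-1\le L.$$
Now let $e'$ be any edge at $v$. If $e'$ was active before Step 3, its counter was raised, so $\kappa(e')\ge p(v)+1$. Otherwise (4) gives $\kappa(e')\ge H(v)-1\ge p(v)+1$. Hence (3) holds after the payment.

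**The recursive call satisfies the hypotheses.** After Step 4 we have the following property.

$(*)$ Every $H$-active edge with an end $v\in C$ such that $|f(v)-\theta|\le2r$ has $\rho'$-length below $r^2$.

Indeed, such an edge is shorter than $r$ in $\rho'$, so both its ends lie in $Z$. It was active after Step 3, so both ends paid.

To check that $H'$ is valid, take an edge $e=uv$. We may assume $H'(v)>0$, so that $v\in C$ and $|f(v)-\theta|\le2r$. If $\kappa(e)\ge H(v)-1$, we are done, because $H'\le H$. Otherwise $e$ is $H$-active by (4), and $H(u)\ge H(v)-1$ by the validity of $H$. Then $u\in C$, and $(*)$ gives $T(u)\ge T(v)-1$. Hence $H'(u)\ge H'(v)-1$.

Every $H'$-active edge is $H$-active and is covered by $(*)$, so its $\rho'$-length is below $r^2$. By Lemma 4.1(a), only middle types have active edges meeting $Z$. Step 3 therefore adds at most $\delta$ to the total weight, and $G_{H'}$ has volume at most $2\delta$. By (5), this volume is below both $N$ and $K^{g-1}$.

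The induction hypothesis now applies to the recursive call. It preserves (3), changes only counters of middle types, and adds at most $2\delta$ to the weight. In total, the iteration adds at most $3\delta$.

**The iteration cuts $C$.** If $v\in C$ and $|f(v)-\theta|\le r$, then $T(v)\ge1/r\ge L$, so $H'(v)=H(v)$.

Suppose that after the recursive call, an $H$-active path in $C$ joins a vertex with $f<\theta-r$ to a vertex with $f>\theta+r$. Take a shortest such path. Its interior vertices satisfy $|f-\theta|\le r$, and there is at least one because its edges are shorter than $r$. The interior vertices are therefore connected in $G_{H'}$. By $(*)$, the first has $f<\theta-r+r^2$ and the last has $f>\theta+r-r^2$. Their $\rho'$-distance exceeds $2r-2r^2\ge r$, which contradicts (a) for the recursive call.

Thus no component now contains both a low type and a high type. Also, $a$ and $b$ are now disconnected, since $f$ takes the values 0 and 1 on them. Each iteration increases the number of components, so there are at most $2n-1$ iterations. The total number of calls is at most $1+(2n-1)(2n)^{g-1}\le(2n)^g$.

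**The weight grows slowly.** After the iteration, a component inside $C$ that contains a low type has volume at most $A+4\delta\le4A/3\le\nu$. Every other component inside $C$ has volume at most $\nu-A+3\delta\le\nu$. Components outside $C$ share no type with $C$, by the first part of Appendix D. Their weights are unchanged, and they can only lose edges. So every component still has volume at most $\nu_0$.

Consider the potential
$$\Psi=\sum_\tau2^{\kappa(\tau)}\ln\operatorname{vol}(C_\tau),$$
where $\tau$ ranges over the types occurring in $G_H$, and $C_\tau$ is the component containing $\tau$. The potential is nonnegative, and initially it is at most $\nu_0\ln N$.

Before the iteration, the types of $C$ contribute $\nu\ln\nu$. Afterward, the low types contribute at most $A\ln(4A/3)$, and the other types of $C$ contribute at most $(\nu-A+3\delta)\ln\nu$. No other contribution increases. So $\Psi$ decreases by at least
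$$A\Big(\lambda-\ln\frac43\Big)-3\delta\ln\nu\ \ge\ \frac{A\lambda}2-3\delta\ln N\ \ge\ \Big(\frac K2-3\ln N\Big)\delta\ \ge\ 3\delta\ln N.$$
The first inequality uses $\ln(4/3)\le\frac12\ln2\le\lambda/2$.

Summing over the iterations gives $\sum3\delta\le\nu_0$, which proves (b). Part (c) was checked in each iteration. Part (a) follows from the count of calls and the stopping condition of the loop. ∎

## F Proof of Theorem 4.3

*Proof.* We first obtain a ratio that depends on $d$, given a guess $R\ge R^*$. We then replace $d$ by $O(\Delta)$ and remove the guess.

**Solving the relaxation.** Take a clustering of radius at most $R$. Put $i^+$ on the side of the cluster of $l_i$, and put $i^-$ on the other side. Let $\rho$ be the resulting 0/1 cut metric. Let $q_{ij}=(c_j-l_{ij})^2$, where $c$ is the center serving $l_i$.

We have $\rho(i^+,i'^-)=1$ exactly when $l_i$ and $l_{i'}$ are in the same cluster, so (1) holds. This pair can serve as its own conditioning, so it lies in every $\mathcal K_g$.

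Suppose inductively that $\mathcal K_g$ is the projection of a linear system $Py\le b_0$. To describe $\mathcal K_{g+1}$, take the constraints of $\mathcal K_0$ and add, for each pair $a,b$, a fresh vector $\tilde y$ with metric part $\tilde\rho$. Require
$$P\tilde y\le\rho(a,b)\,b_0,\qquad\tilde\rho(a,b)=\rho(a,b),\qquad\tilde\rho\le\rho.$$
If $\rho(a,b)=0$, the zero vector satisfies these constraints. Otherwise they say exactly that $\tilde y/\rho(a,b)$ describes a conditioning on $a,b$. Thus a linear program of size $I^{O(h)}$ yields a point $(\rho,q)\in\mathcal K_{h+1}$ together with all its iterated conditionings.

**Rounding.** Let every flat pay once for $(\rho,q)$, without counting this payment in $p$. Then call Separate$(H,\rho)$ with $H\equiv L$. Lemma 4.2 applies with $g=h+1$, since the initial total weight is at most $N<K^{h+1}$.

At the end, the total weight is at most $2N<2^L$. Every counter is therefore below $L$, and so $G_H=G$. All components have $\rho$-diameter below $r<1$, so no $i^+$ is connected to $i^-$.

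By (3), each flat has paid at most $2L+1$ times. We obtain a clustering of radius at most $\sqrt{4L+2}\,R/r$.

The squared widths are rational, so the edges of $G$ can be computed exactly. Rounding the final centers to rational points adds at most $R$ to the radius, and no rounding is needed when $R=0$. The radius is thus at most $\alpha R$, where
$$\alpha=\big\lceil\sqrt{4L+2}/r\big\rceil+1=O\big(K\sqrt{\log N}\,\log\log N\big).$$

**Reducing the dimension.** We may assume that $n\ge2$ and that both optimal clusters are nonempty. Try all pairs of flats as their representatives, and consider a correct pair $l_1,l_2$. Let $J$ be the set of coordinates free in at least one of them, so that $|J|\le2\Delta$.

For $k=1,2$, the restriction of $l_k$ to $[d]\setminus J$ is a point $z_k$. It is within $R$ of the restriction of the $k$th optimal center. Call a flat *$k$-eligible* if its restriction to $[d]\setminus J$ is within $2R$ of $z_k$. Every flat in the $k$th optimal cluster is $k$-eligible, by the triangle inequality. We discard any pair for which some flat is eligible for neither index.

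Take $N=4\Delta+4$, with the corresponding $\alpha$. Restrict all flats to $J$ and add one coordinate. This coordinate is $0$ for flats that are only 1-eligible, is $2\alpha R+1$ for flats that are only 2-eligible, and is free for the others. The new instance lies in dimension at most $2\Delta+1$ and has optimal radius at most $R$. Round it as above to a clustering of radius at most $\alpha R$.

No cluster contains both values of the added coordinate. Each cluster therefore has an index $k$ for which all its flats are eligible. Drop the added coordinate, and extend the center of the cluster by $z_k$. This gives a clustering of the original flats with radius at most $(\alpha+2)R$.

**Guessing the radius.** Let $\gamma$ be the largest difference between two fixed entries in the same coordinate and the same optimal cluster, with $\gamma=0$ if there is no such pair. Then $\gamma/2\le R^*\le\sqrt d\,\gamma/2$, where the upper bound comes from taking coordinatewise midpoints.

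There are polynomially many candidates for $\gamma$. For each, try $R=2^k\gamma/2$ with $0\le k\le\lceil\log_2d\rceil$. One trial has $R^*\le R\le2R^*$. The best clustering found over all trials has radius at most $2(\alpha+2)R^*$.

Since $K=O(\Delta^{1/h}+\log\Delta)$, this is the claimed ratio. The linear programs and all calls to Algorithm 1 take time $I^{O(h)}$ in total. ∎
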